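# An Almost Linear Time Algorithm for Hankel Structured Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory prediction, tracklet matching and outlier removal can all be posed as splitting a Hankel matrix into a part with small nuclear norm and a sparse error. The exact Augmented Lagrangian Method (ALM) of Ayazoglu, Sznaier and Camps solves this problem with error $O(1/\mu)$ at penalty $\mu$, but uses an unspecified number of dense singular value decompositions. We show that, for Hankel structure, the same rate is attainable at a total cost almost linear in the number $N$ of samples. For every fixed $\delta>0$ and a fixed number of signal channels, a randomized multiplier method finds a feasible decomposition with relative objective error $1/\mu$, with high probability, in $O((N\mu^2)^{1+\delta})$ exact real operations. The data, the shape of the matrix and the weights on the $\ell_1$ and Frobenius errors are arbitrary. Nonincreasing weights on the singular values are covered at an explicit extra cost.

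## 1. Introduction

Robust PCA [6] separates a data matrix $\mathbf D$ into a low rank component and sparse outliers. When the data come from a dynamical process, both components must also respect a prescribed structure. This leads to the *Structured Robust PCA* (SRPCA) problem of [3]:

$$\min_{\mathbf A,\mathbf E}\ \|\mathbf A\|_*+\lambda\|\mathbf E\|_1\quad\text{subject to } \mathbf D=\mathbf A+\mathbf E,\quad \mathbf A,\mathbf E\text{ structured}.\tag{1}$$

Theorem 1 of [3] treats a weighted form of (1). It states that an exact ALM converges to a solution, with Lagrangian values within $O(1/\mu^k)$ of the optimum, where $\mu^k$ is the penalty at outer iteration $k$. The theorem does not bound the work. Each outer iteration runs an inner loop to convergence, and each inner step requires a singular value decomposition (SVD).

To see why this matters, consider a trajectory with $10^6$ samples. Its square Hankel matrix has about $2.5\cdot10^{11}$ entries. The first order methods of [7] and the interior point method of [12] also manipulate dense matrices. The conditional gradient method of [18] avoids full SVDs, but keeps roughly one structural constraint per entry. In the square case, all of these spend at least order $N^2$ operations per iteration. Cheaper iterations alone would not give a near linear bound, since the usual Euclidean iteration bounds for relative accuracy carry a factor $\sqrt N$.

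Faster methods are known for related problems. Nonconvex recovery algorithms (see [5] and its references) take near linear time when the signal has small known rank, is incoherent, and has few outliers. Positive semidefinite Hankel matrices admit sublinear time low rank approximation [10]. Neither result solves (1) for arbitrary data, and we know of no earlier subquadratic bound that does.

This paper strengthens the theorem of [3] for Hankel structure, which is the structure used in all three of its experiments. We obtain relative error $1/\mu$ from a randomized method whose *entire* cost is $O((N\mu^2)^{1+\delta})$. The output has $N$ samples, so for fixed accuracy the exponent of $N$ is optimal up to $\delta$. The main step replaces the Frobenius penalty by a Fourier $\ell_1$ penalty over a finite vector space, for which multipliers can be assembled recursively from random affine subspaces.

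Several ingredients have earlier sources. Comparing Hankel nuclear norms with Fourier $\ell_1$ norms is a finite form of Peller's theorem [15]. Matrix functions are computed from rational approximations and displacement structure in [11]. We use multiplicative weights [2] and residual refinement in the style of Sherman [16]. Subsampling to alias frequencies underlies sparse Fourier transforms [8], and our restriction lemma adapts a squaring argument from the analysis of linear hashing [1, 9].

## 2. Preliminaries

This section fixes the notation, recalls the facts on structured matrices that we need, and states the problem.

### 2.1. Notation

| Symbol | Meaning |
|---|---|
| $\lVert\mathbf M\rVert_*,\ \lVert\mathbf M\rVert_{op}$ | Nuclear and operator norms |
| $\lVert\mathbf M\rVert_{(i)}$ | Sum of the $i$ largest singular values |
| $\lvert u\rvert$ | Euclidean length of a vector |
| $G$ | A vector space $\mathbb F_p^b$, with $p$ prime |
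| $\mathbb E_t$ | Average over $t\in G$ |
| $e_\xi(t)$ | The character $\exp(2\pi\mathrm i\,\xi\cdot t/p)$ |
| $\hat x(\xi)$ | $\mathbb E_t\,x(t)\overline{e_\xi(t)}$, for $x:G\to\mathbb R^\kappa$ |
| $\langle y,x\rangle$ | $\mathbb E_t\,y(t)^Tx(t)$ |
| $\lVert x\rVert,\ \lVert y\rVert_\circ$ | The dual pair of norms $\sum_\xi\lvert\hat x(\xi)\rvert$ and $\max_\xi\lvert\hat y(\xi)\rvert$ |

Exact real arithmetic, comparisons, elementary functions and random draws have unit cost. The notation $\tilde O$ hides powers of logarithms of the dimension and the inverse accuracy. These powers, and all constants, may depend on $\delta$ and on the number of channels.

### 2.2. Toeplitz-like Matrices

Let $\mathbf Z$ be the lower shift. A matrix $\mathbf X$ of order $M$ is *Toeplitz-like* if it is stored through a representation $\mathbf X-\mathbf{ZXZ}^T=\sum_l u_lv_l^T$ with $O(1)$ terms. Sums and products of two such matrices are Toeplitz-like. So is the inverse of a symmetric positive definite one. In each case a representation is computable in $O(M\log^2M)$ operations [4, 13, 14].

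All diagonal sums of $\mathbf X$ can be found by FFT, since

$$\sum_{i-j=s}\mathbf X_{ij}=\sum_l\sum_{i-j=s}\big(M+1-\max(i,j)\big)u_l(i)v_l(j),$$

and the sign of $s$ determines which index attains the maximum.

### 2.3. The Hankel SRPCA problem

Let $N=m+n-1$. For $a\in\mathbb R^N$, let $\mathbf H(a)$ be the $m\times n$ matrix with entries $a_{i+l-1}$. For a signal with $r$ channels, $r$ fixed, $\mathbf H(a)$ stacks the $r$ scalar Hankel matrices. Up to a row permutation, this is the usual block Hankel matrix.

**Problem 1 (Hankel SRPCA).** *Given $\mathbf D=\mathbf H(d)$, arbitrary $\mathbf W_e,\mathbf W_F$, and weights $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$, minimize*

$$\sum_iw_i\sigma_i(\mathbf A)+\|\mathbf W_e\circ\mathbf E\|_1+\tfrac12\|\mathbf W_F\circ\mathbf E\|_F^2$$

*over $\mathbf A=\mathbf H(a)$ and $\mathbf E=\mathbf H(d-a)$.*

In terms of the samples, the objective is

$$\sum_iw_i\sigma_i(\mathbf H(a))+\sum_j\Big(\alpha_j|d_j-a_j|+\tfrac12\beta_j(d_j-a_j)^2\Big).\tag{2}$$

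Here $\alpha_j$ sums the absolute entries of $\mathbf W_e$ over the positions of sample $j$, and $\beta_j$ sums the squared entries of $\mathbf W_F$. We take $(d,\alpha,\beta,w)$ as the input and denote the optimal value by $L^*$.

**Remark 1.** *Setting $\alpha_j=\beta_j=0$ marks sample $j$ as missing. Every occlusion pattern is therefore allowed.*

**Remark 2.** *Let $n_w$ be the number of distinct $w_i$, and let $\chi$ be $w_1$ divided by their mean. For the nuclear norm, $n_w=\chi=1$. The ordering of the weights makes the first term a norm, a property also used by the proof in [3]. The increasing weights produced by re-weighting heuristics are not covered.*

## 3. A multiplier approach to Hankel SRPCA

Like the ALM, our method alternates multiplier updates with increases of a penalty. We first choose the norm in the penalty, then construct the multipliers, and finally recover a primal solution. All proofs are in the Appendix.

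### 3.1. A change of norm

The spectral term is accessed only through approximate subgradients. These require no SVD, whatever the rank.

**Lemma 1.** *Given $a$, $i$ and $\zeta\in(0,1)$, one can compute in $\tilde O(N)$ operations a linear functional $g$ such that $g(a')\le\|\mathbf H(a')\|_{(i)}$ for all $a'$, and $g(a)\ge(1-\zeta)\|\mathbf H(a)\|_{(i)}$.*

Next we rearrange each channel. Transposing its matrix does not change its nuclear norm, so for this construction assume $m\le n$. Let $b$ be a constant, chosen below. Take a prime $p\in[m^{1/b},2m^{1/b}]$ and put $P=p^b$. Identify $\{0,\dots,P-1\}$ with $G=\mathbb F_p^b$ through base $p$ digits.

Partition $\{1,\dots,N\}$ into the following pieces $I$, with weights $c_I$:

- the middle piece $\{m,\dots,n\}$, with $c_I=m$;
- for each $s\ge0$ with $2^s<m$, the piece $\{2^s\le j<\min(2^{s+1},m)\}$ and its mirror image under $j\mapsto N+1-j$, both with $c_I=2^s$.

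Cover each piece by consecutive blocks of length $P$, the last of which may overhang. Let $\kappa$ be the number of blocks over all pieces and channels. Then $\kappa P=\tilde O(N)$.

A function $x:G\to\mathbb R^\kappa$ defines a signal $a(x)$ by $a_j=x_i(t)/c_I$, where $j\in I$ occupies position $t$ of block $i$ of that piece. Overhanging entries are unused.

**Lemma 2.** *There is $\Gamma_0=\tilde O(1)$ such that $\|\mathbf H(a(x))\|_*\le\Gamma_0\|x\|$ for every $x$. If the unused entries of $x$ vanish, then also $\|x\|\le\Gamma_0\|\mathbf H(a(x))\|_*$.*

### 3.2. A recursive multiplier step

Call $f(x)=\mathbb E_t\sum_if_{t,i}(x_i(t))$ a *loss* if each $f_{t,i}:\mathbb R\to[0,\infty)$ is convex and piecewise quadratic with at most one breakpoint. Write $f_t$ for the inner sum. The data term of (2) is a loss in the variable $x$.

A *minorant* of $f$ is a function $\ell$ of the same form with affine components $\ell_{t,i}\le f_{t,i}$. The *slope* of an affine function $\ell(0)+\langle y,x\rangle$ is $\|y\|_\circ$, and $y$ plays the role of the multiplier. If $\ell$ is a minorant, so is $\theta\ell$ for $0\le\theta\le1$, and $f-\ell$ is a loss.

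The basic subproblem is

$$Q_\lambda(f,v):=\min_x\ f(x)+\lambda\|x-v\|=\max\{\ell(v):\ \ell\text{ a minorant of slope}\le\lambda\}.\tag{3}$$

The minimum is clearly at least the maximum. Equality is attained by the tangent to $f$ at a minimizer, taken with the subgradient supplied by the optimality condition.

A crude solution is cheap. The separable norm $|x|_1=\mathbb E_t\sum_i|x_i(t)|$ satisfies $\|x\|\le|G|\,|x|_1\le|G|\sqrt\kappa\,\|x\|$. Minimizing $f(x)+\lambda|G|\,|x-v|_1$ by scalar thresholding therefore gives a point $x$ and a value $U_0$ with

$$Q_\lambda(f,v)\le f(x)+\lambda\|x-v\|\le U_0\le|G|\sqrt\kappa\,Q_\lambda(f,v).\tag{4}$$

If $U_0=0$, the subproblem is solved. Otherwise one of logarithmically many *guesses* $U=2^{-i}U_0$ satisfies $Q_\lambda\le U\le2Q_\lambda$.

A *$(c,W)$-oracle* takes $(f,v,\lambda)$ and always returns a minorant $\ell$ with slope at most $W\lambda$ and $\ell(v)\ge0$. With probability at least $1/2$, it also achieves $\ell(v)\ge c\,Q_\lambda(f,v)$. Repeating it and keeping the largest value makes the failure probability exponentially small.

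**Proposition 1.** *For every $\delta\in(0,1/2)$ there is a constant $b$ with the following property. For all $p$, $\kappa$ and $\eta\in(0,1/2]$, there are a $(1/2,2)$-oracle and a $(1-\eta,3\eta^{-\delta})$-oracle on $G=\mathbb F_p^b$, each using $\tilde O(\kappa|G|^{1+\delta})$ operations.*

The idea is as follows. Once a few large entries are removed, restricting a multiplier to a random affine subspace of density $1/\rho$ raises its norm by only about $\sqrt\rho$. Averaging about $\rho$ multipliers from such subspaces restores the original norm. Each comes from a problem $\rho$ times smaller, so the recursion loses almost nothing. The averaging uses the following standard regret bound.

**Lemma 3.** *Given $R,\Lambda,T$, one can choose $x_1,\dots,x_T$ with $\|x_s\|\le R$, each depending only on previous rounds, so that for any affine responses $\ell_1,\dots,\ell_T$ of slope at most $\Lambda$,*

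$$\frac1T\sum_s\ell_s(x_s)\le\min_{\|x\|\le R}\bar\ell(x)+R\Lambda\sqrt{2\ln(2|G|)/T}.$$

*Here and below, a bar denotes the average over rounds. Each round costs $\tilde O(\kappa|G|)$.*

### 3.3. The complete method

Consider $F(x)=f(x)+h(x-v)$, where $f$ is a loss and $h\le\lambda\|\cdot\|$ is a seminorm. Suppose $L=\min F>0$ is attained at a point $x^*$ with $\lambda\|x^*-v\|\le\Gamma L$, where $\Gamma\ge1$. The next procedure replaces $F$ by a problem with a smaller optimum. It is written after translating $v$ to $0$.

**Algorithm 3.1: MULTIPLIER UPDATE** $(F,U,\varepsilon)$

1. Set $\eta=(\varepsilon/54)^{1/(1-\delta)}$, $W=3\eta^{-\delta}$, $\lambda'=(2W+1)\lambda$ and $R=\Gamma U/\lambda$.
2. Run Lemma 3 with $\Lambda=\lambda'$ and the least $T$ that makes its error term at most $\eta U/4$. Respond to $x_s$ with $\ell_s+g_s$, where:
   - $\ell_s$ is the output of the $(1-\eta,W)$-oracle on $(f,x_s,2\lambda)$;
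   - $g_s\le h$ is linear, with $g_s(x_s)\ge(1-\eta)h(x_s)$.
3. Return $F'(x)=(f-\bar\ell)(x)+\lambda'\|x-\bar x\|$.

**Lemma 4.** *Let $\varepsilon\le1/2$. If $L\le U\le4L$ and all oracle calls succeed, then $F\le(1+\varepsilon)L+F'$ everywhere, and $\min F'\le\varepsilon L$.*

The objective (2), written in the variable $x$, has the required form. Call it $F_0$. Indeed, Chebyshev's sum inequality gives $\sum w_i\sigma_i\ge(w_1/\chi)\sum\sigma_i$. By Lemma 2 we may therefore take $v=0$, $\lambda_0=w_1\Gamma_0$ and $\Gamma=\chi\Gamma_0^2$. Every later $F'$ has the required form with $\Gamma=1$.

**Algorithm 3.2: HANKEL SRPCA** $(\mu)$

1. Set $\varepsilon=1/(7\mu)$ and compute $U_0$ from (4) for $(f,0,\lambda_0)$.
2. For each $U=2^{-i}U_0$ with $1\le2^i\le(1+\Gamma)P\sqrt\kappa$:
   - Apply Algorithm 3.1 to $(F_0,U,\varepsilon)$.
   - Apply it $\lceil\log_2(P\sqrt\kappa)\rceil$ more times with accuracy $1/2$, each time to the latest problem. As the estimate of that problem's optimum, use twice the value returned by the $(1/2,2)$-oracle.
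   - Solve the last problem by (4), and record the resulting $x$.
3. Estimate $F_0$ at each recorded point, from below and within a factor $1-\varepsilon$, by Lemma 1. For the best point, return $\mathbf A=\mathbf H(a(x))$ and $\mathbf E=\mathbf D-\mathbf A$.

If (4) shows that the current problem has optimum zero, its exact solution is recorded at once. If an oracle failure yields a zero estimate, we likewise record the point from (4).

**Theorem 1.** *Fix $\delta>0$ and the number of channels. With its internal constants chosen accordingly, Algorithm 3.2 has the following guarantee for every instance of Problem 1 and every $\mu\ge1$. It returns a feasible pair using $\tilde O(N)$ memory and*

$$O\big(n_w\chi^2\,(N\mu^2)^{1+\delta}\big)$$

*operations, and with probability at least $1-1/(2N\mu)$ the objective of this pair is at most $(1+1/\mu)L^*$. For the nuclear norm the cost is $O((N\mu^2)^{1+\delta})$.*

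*If the algorithm is run with $\mu^k=2^k$, then almost surely the objective error is at most $L^*/\mu^k$ for all large $k$, and the distance from the outputs to the solution set tends to zero. The same operation bound, with $\mu=\mu^k$, covers the first $k$ runs together.*

*Proof.* Given in Appendix A. □

## 4. Applications

The three tasks considered in [3], taken with the nuclear norm, are instances of Problem 1 with one channel per image coordinate. The following are consequences of Theorem 1 for objective values. We report no experiments.

### 4.1. Target Location Prediction

Future and occluded frames receive $\alpha_j=\beta_j=0$. A completion within a factor $1+1/\mu$ of optimal is found with high probability in $O((N\mu^2)^{1+\delta})$ operations, regardless of the number and position of the gaps.

### 4.2. Tracklet Matching

Two tracklets are joined across a gap of missing samples, and the optimal value can serve as a matching score. Theorem 1 and Lemma 1 estimate this score to any fixed relative accuracy in time almost linear in the joint length.

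### 4.3. Outlier removal from long trajectories

Here $\beta=0$ and the $\alpha_j$ express confidence in the measurements. The cost does not depend on the number or size of the outliers, or on the order of the underlying dynamics. No $m\times n$ matrix is stored.

## 5. Conclusions

For Hankel structure, the $O(1/\mu)$ error of the exact ALM can be reached without exact inner solves or SVDs. For the nuclear norm, the total cost is almost linear in the signal length for all data and all error weights.

The result is a complexity bound in exact arithmetic, and its constants grow quickly as $\delta$ decreases. Interior point methods remain preferable at very high accuracy. Whether the dependence on $\mu$ can be reduced, and which other linear structures admit such a bound, remain open.

## A. Proof of Theorem 1

### A.1. Proof of Lemma 1

*Absolute values.* We use a classical quadrature form of Newman's rational approximation (see [17]). For a step $0<\Delta\le1$, put $\tau_l=e^{l\Delta}$. For $z\ne0$, Poisson summation gives

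$$\frac{2\Delta}\pi\sum_{l\in\mathbb Z}\frac{\tau_lz^2}{z^2+\tau_l^2}=|z|\,\frac\Delta\pi\sum_l\operatorname{sech}(l\Delta-\ln|z|)=|z|\big(1+O(e^{-\pi^2/\Delta})\big).$$

For $|z|\le3$, term $l$ on the left is $O(\Delta e^{-|l|\Delta})$. Thus $O(\log^2(1/\eta))$ terms approximate $|z|$ within $\eta$ on $[-3,3]$.

Let $\mathbf X$ be symmetric and Toeplitz-like, of order $O(N)$ and norm at most $3$. By Section 2.2, each term evaluated at $\mathbf X$ is Toeplitz-like. So are the coordinate projections onto intervals. Hence, for a matrix within $\eta$ of $|\mathbf X|$ in operator norm, we obtain the trace and the diagonal sums of any contiguous block in $\tilde O(N)$ operations.

*The functional.* If $a=0$, take $g=0$. Otherwise scale $\mathbf A=\mathbf H(a)=\mathbf{U\Sigma V}^T$ to Frobenius norm one, and put $\tau=\zeta/(4N^2)$. For $t\in[0,1]$ define

$$\phi_t(z)=\frac{|z-t|-|z-t-\tau|+\tau}{2\tau},\qquad\mathbf Y_t=\mathbf U\phi_t(\mathbf\Sigma)\mathbf V^T,\qquad\theta(t)=\|\mathbf Y_t\|_*.$$

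After reversing the columns of $\mathbf A$, the matrix $\left[\begin{smallmatrix}0&\mathbf A\\\mathbf A^T&0\end{smallmatrix}\right]$ is Toeplitz-like. Its image under $\phi_t$ has trace $\theta(t)$ and off-diagonal block $\mathbf Y_t/2$. We can therefore approximate $\theta(t)$ and the functional $\langle\mathbf Y_t,\mathbf H(\cdot)\rangle$ to any precision polynomial in $\zeta/N$.

Let $t^*=0$ if $\theta(0)\le i$. Otherwise let $t^*$ solve $\theta(t^*)=i$. In both cases $\|\mathbf Y_{t^*}\|_{op}\le1$ and $\|\mathbf Y_{t^*}\|_*\le i$. Since $\phi_t(z)(z-t)\ge(z-t)_+-\tau$ and $\sigma_1\ge N^{-1/2}$,

$$\langle\mathbf Y_{t^*},\mathbf A\rangle\ge it^*+\sum_l(\sigma_l-t^*)_+-N\tau\ge(1-\zeta/4)\|\mathbf A\|_{(i)}.$$

The function $\theta$ is monotone and $(N/\tau)$-Lipschitz, and $\|\mathbf Y_t-\mathbf Y_{t^*}\|_*=|\theta(t)-\theta(t^*)|$. Bisection therefore yields the functional of a matrix $\mathbf Y$ with $\|\mathbf Y-\mathbf Y_{t^*}\|_*\le\zeta/4$. Then $g=\langle\mathbf Y,\mathbf H(\cdot)\rangle/(1+\zeta/4)$ has both properties. □

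### A.2. Proof of Lemma 2

There are $\tilde O(1)$ pairs of a channel and a piece, so it suffices to treat one pair.

Say that a sequence has *mass* at most $M$ if it is an integral of exponentials $e^{\mathrm ij\theta}$ against a complex measure of total variation at most $M$. Multiplying the $j$th antidiagonal of a matrix by $e^{\mathrm ij\theta}$, for all $j$, is a unitary scaling of rows and columns. Multiplication by a sequence of mass $M$ therefore increases the nuclear and operator norms by a factor at most $M$. The usual Dirichlet kernel estimates give mass $O(\log2K)$ for:

(a) the indicator of an interval of length $K$;

(b) the $K$-periodic sequence equal to $e^{\mathrm ij\theta}$ on $0\le j<K$, through its discrete Fourier series.

*Upper bound.* By Fourier inversion, it suffices to take $x=ue_\xi$ with $u$ a complex unit vector. Count $j$ from the start of the piece. Along the blocks, $e_\xi$ is the product of the $b$ sequences $\exp(2\pi\mathrm i\,\xi_l\lfloor j/p^l\rfloor/p)$, $0\le l<b$. Each is an exponential times a sequence of type (b), so the product has mass $\tilde O(1)$. We may thus assume $\xi=0$.

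A corner piece has one block. Its matrix $\mathbf H(1_I)$ is obtained by a cutoff of type (a) from an all-ones matrix with at most $2c_I$ rows and columns. Its nuclear norm is therefore $\tilde O(c_I)$.

For the middle piece, take the sequence equal to $u_i$ on all of block $i$ and zero outside the blocks. Form its Hankel matrix with $m$ rows and columns indexed by $\mathbb Z$. Since $m\le P$, aligned runs of $P$ columns have the form $u_i\mathbf B_1+u_{i+1}\mathbf B_2$. Here $\mathbf B_1,\mathbf B_2$ are fixed cutoffs of the $m\times P$ all-ones matrix. The nuclear norm is thus at most $|u|(\|\mathbf B_1\|_*+\|\mathbf B_2\|_*)=\tilde O(m)$. Restricting the columns and cutting off to $I$ preserves this bound. In both cases, division by $c_I$ finishes the proof.

*Lower bound.* Let $y$ be supported on the coordinates of the piece, with $\|y\|_\circ\le1$. Lay it out along the blocks as a sequence $(y_j)$. There are $c_I$ rows of $\mathbf H(a)$ that contain every sample of $I$: all rows for the middle piece, and the first or last $c_I$ rows for a corner. Since the unused entries of $x$ vanish,

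$$\langle y,x\rangle=\frac{c_I}P\sum_{j\in I}y_ja_j\le\frac1P\|\mathbf H(y1_I)\|_{op}\,\|\mathbf H(a)\|_*.$$

The function $t\mapsto e^{\mathrm it\theta}$ factors over the digits of $t$. By (b), it is a combination of characters of $G$ with coefficients of total modulus $\tilde O(1)$. Hence $|\sum_ty(t)e^{\mathrm it\theta}|=\tilde O(P)$ for all $\theta$.

For $v\in\mathbb R^m$, each entry of $v^T\mathbf H(y)$ involves at most two blocks. Applying Parseval's identity to the correlation of $v$ with each block gives

$$|v^T\mathbf H(y)|^2\le2|v|^2\sup_\theta\Big|\sum_ty(t)e^{\mathrm it\theta}\Big|^2.$$

Together with (a), this shows $\|\mathbf H(y1_I)\|_{op}=\tilde O(P)$. Taking the supremum over $y$ proves the claim. □

### A.3. Proof of Lemma 3

Let $\Phi(y)=\tau\ln\sum_\xi\cosh(|\hat y(\xi)|/\tau)$. The gradient and Hessian of $z\mapsto\cosh|z|$ have norms at most $\cosh|z|$. So the first and second derivatives of $\Phi$ in a direction $y'$ are at most $\|y'\|_\circ$ and $\|y'\|_\circ^2/\tau$, respectively.

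Let $y_s$ be the linear part of $\ell_s$ and $Y_s=y_1+\dots+y_s$. Choose $x_s=-R\nabla\Phi(Y_{s-1})$, which is computed by FFT. Then

$$\|Y_T\|_\circ-\tau\ln2\le\Phi(Y_T)\le\tau\ln|G|-\frac1R\sum_s\langle y_s,x_s\rangle+\frac{T\Lambda^2}{2\tau}.$$

Since $\min_{\|x\|\le R}\bar\ell(x)=\bar\ell(0)-R\|Y_T\|_\circ/T$, optimizing $\tau$ gives the result. □

### A.4. Three auxiliary lemmas

Fix an integer $\nu\ge2$, and put $b=\nu^2$, $\rho=p^\nu$ and $\gamma=\lceil\log_2b\rceil$. Constants $C$ depend only on $\nu$.

A *random section* of $G$ is obtained in $\nu$ steps. Each step passes to a uniformly chosen level set of a uniformly chosen nonzero linear functional on the current affine space. Affine spaces are identified with vector spaces. The norms do not depend on the identification.

**Lemma 5 (restriction).** *Let $\nu\le\dim G\le b$, and suppose*

$$\|y\|_\circ\le\sigma,\qquad\max_t|y(t)|\le\sigma|G|/\rho,\qquad\mathbb E_t|y(t)|^2\le\sigma^2|G|/\rho.$$

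*Then there is a distribution $\mathcal P$ on sections $V$ such that:*

1. *$\mathcal P$ is at most $2^\nu$ times the law of a random section;*
2. *every point lies in $V$ with probability exactly $1/\rho$;*
3. *every $V$ in its support satisfies $\|y|_V\|_\circ\le Cp^{2\gamma+1}\sigma$.*

*Proof.* We construct $G=V_0\supset\dots\supset V_\nu$. Let $\psi_i(\xi)=|\widehat{y|_{V_i}}(\xi)|$, and let $\|\psi_i\|_q$ be its $L^q$ norm under the uniform probability measure. Put $\omega=(\sigma|G|/\rho)^2$ and $B_i=8p\rho\omega(2/p)^i$. We maintain $\sum_{t\in V_i}|y(t)|^2\le B_i$, which holds for $i=0$.

Let $i<\nu$, and let $u$ be a uniform linear functional on $V_i$, possibly zero. Adding a uniform constant makes its values uniform and pairwise independent, without changing the partition into level sets. The sum of $|y|^2$ on a given level set has mean at most $B_i/p$ and variance at most $\omega B_i/p$. By Chebyshev's inequality and a union bound, all $p$ sums are at most $B_{i+1}$, except with probability $p^2\omega/B_i\le1/8$.

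Expand the indicator of a level set $V_{i+1}$ of $u$ in characters. This shows, for every level set,

$$\psi_{i+1}(\xi)\le\sum_{z\in\mathbb F_p}\psi_i(\xi+zu)\le M_1(\xi)+pM_2(\xi),$$

where $M_1\ge M_2$ are the two largest summands. Each character of $V_{i+1}$ is represented by $p$ values of $\xi$, which leaves the normalized norms unchanged.

We always have $\|M_1\|_q\le p^{1/q}\|\psi_i\|_q$. For uniform $\xi,u$ and $z\ne z'$, the points $\xi+zu$ and $\xi+z'u$ are independent. Therefore

$$\mathbb E_u\|M_2\|_q^q\le\sum_{z\ne z'}\mathbb E_{u,\xi}\big[\psi_i(\xi+zu)^{q/2}\psi_i(\xi+z'u)^{q/2}\big]\le p^2\|\psi_i\|_{q/2}^q.$$

By Markov's inequality, except with probability $1/8$, every level set satisfies

$$\|\psi_{i+1}\|_q\le p^{1/q}\|\psi_i\|_q+Cp^{3/2}\|\psi_i\|_{q/2}\qquad(q=4,8,\dots,2^\gamma).\tag{5}$$

Thus at least half of the nonzero functionals meet both requirements. Choose uniformly among these, and then choose the level uniformly. This defines $\mathcal P$ and gives properties 1 and 2.

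We claim that

$$\|\psi_i\|_q\le Cp^{2s}\sigma\,p^{(i-\nu)/q}\qquad(q=2^s,\ 1\le s\le\gamma,\ 0\le i\le\nu).$$

For $s=1$, Parseval's identity gives $\|\psi_i\|_2^2\le B_i/|V_i|^2\le Cp\sigma^2p^{i-\nu}$. For $i=0$, we have $\|\psi_0\|_q^q\le\sigma^{q-2}\|\psi_0\|_2^2\le\sigma^q/\rho$. The remaining cases follow by induction from (5), because $2(i-\nu)\le i+1-\nu$.

Finally, $q=2^\gamma\ge b$ gives $\max\psi_\nu\le|G|^{1/q}\|\psi_\nu\|_q\le p\|\psi_\nu\|_q$. This proves property 3. □

The next two lemmas improve an oracle. In both, translate $v$ to $0$ and write $Q=Q_\lambda(f,0)$.

**Lemma 6 (averaging).** *Let $0<2\eta<c\le1$, $\Lambda\ge1$ and $T\ge32\Lambda^2\eta^{-2}\ln(2|G|)$. Suppose that, given a guess $U$, a procedure answers adaptive queries $x_1,\dots,x_T$ with affine functions $\ell_s$ of slope at most $\Lambda\lambda$ whose average is always a minorant of $f$. Suppose also that, when $Q\le U\le2Q$,*

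$$\mathbb E\big[\ell_s(x_s)+\lambda\|x_s\|\big]\ge cQ\quad\text{for every }s.$$

*Then $\tilde O(1/\eta)$ runs of the procedure give a $(c-2\eta,2)$-oracle.*

*Proof.* Run Lemma 3 with $R=U/\lambda$ and responses $\ell_s+g_s$, where $g_s\le\lambda\|\cdot\|$ is linear and tight at $x_s$. Put

$$Z=\min_{\|x\|\le R}(\bar\ell+\bar g)(x)=\bar\ell(0)-R\cdot\operatorname{slope}(\bar\ell+\bar g).$$

If $Z\le0$, return zero. Otherwise $\operatorname{slope}(\bar\ell)\le\lambda+\bar\ell(0)/R$, and we return $\min(1,U/\bar\ell(0))\,\bar\ell$. For every guess, this is a minorant of slope at most $2\lambda$ and value at least $\min(U,Z)$.

For the correct guess, Lemma 3 gives $\mathbb EZ\ge(c-\eta)Q$. Also $Z\le Q$, since the ball contains a minimizer of (3). Hence $Z\ge(c-2\eta)Q$ with probability at least $\eta$. Repeat $O(1/\eta)$ times for each guess and keep the best output. □

**Lemma 7 (refinement).** *From $i$ successful calls to a $(c,W)$-oracle one obtains a minorant $\ell$ of slope at most $((1+W)^i-1)\lambda$, with $\ell(0)\ge(1-(1-c)^i)Q$.*

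*Proof.* Start with $\ell=0$, and let $\ell^*$ attain the maximum in (3). After $i$ calls, $\ell^*-\ell$ is a minorant of the loss $f-\ell$, with slope at most $\lambda_i=(1+W)^i\lambda$. Thus $Q_{\lambda_i}(f-\ell,0)\ge Q-\ell(0)$. Adding the oracle's output for $(f-\ell,0,\lambda_i)$ to $\ell$ completes the induction. The slope bound holds even if a call fails. □

### A.5. Proof of Proposition 1

We first construct a $(c,2)$-oracle, for some constant $c>0$, in each dimension $0,\nu,2\nu,\dots,b$. As before, $v=0$ and $Q=Q_\lambda(f,0)$.

*Dimension zero.* Given a guess $U$, put $\tau=\lambda^2/U$ and minimize $f(z)+\tau|z|^2/2$ coordinatewise. The tangent $\ell$ to $f$ at the minimizer, with gradient $-\tau z$, has $\ell(0)=f(z)+\tau|z|^2$. Its slope is at most $\lambda\sqrt{\ell(0)/U}$. Since $\lambda|z|\le\tau|z|^2+U/4$, we also have $\ell(0)\ge Q-U/4$.

Multiply $\ell$ by $U/\ell(0)$ if $\ell(0)>U$, and keep the best guess. This is a deterministic $(1/2,1)$-oracle of cost $\tilde O(\kappa)$.

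*The inductive procedure.* Assume a $(c,2)$-oracle in dimension $\dim G-\nu$. Given $U$, answer a query $x$ with $(\ell'+\ell'')/3$, where the two parts are built as follows.

1. Put $\theta=U/(16\sqrt\rho\,\lambda)$. For each $t\in G$, call the dimension zero oracle on $(f_t,x(t),2^{-i}|G|\lambda)$ for all integers $0\le i\le\log_2\rho$. Among these outputs and zero, let $\ell'_t$ maximize the value at $x(t)$ minus $\theta$ times the slope. The slope of $\ell'=\mathbb E_t\ell'_t$ is at most the mean of the pointwise slopes, and hence at most $\ell'(x)/\theta$. If $\ell'(x)>U$, scale $\ell'$ down so that $\ell'(x)=U$. Its slope is then at most $16\sqrt\rho\,\lambda$.

2. Draw a random section $V$. Call the smaller oracle on the loss $f_V=\mathbb E_{t\in V}f_t$ at $x|_V$, with parameter $\lambda_V=2Cp^{2\gamma+1}\sqrt\rho\,\lambda$, where $C$ comes from Lemma 5. Regard its output as an affine function $\ell''$ on $G$. Its slope is unchanged, and its components are at most $\rho1_V(t)f_{t,i}$. Once some point has belonged to $2T/\rho$ sections, use $\ell''=0$ in all later rounds.

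Take $T$ to be a multiple of $\rho$. The average response is then at most $(f+2f)/3$ componentwise, so it is a minorant. The slopes are at most $\Lambda\lambda$, where $\sqrt\rho\le\Lambda=O(p^{2\gamma+1}\sqrt\rho)$. For $T$ as in Lemma 6, Chernoff's bound shows that the stopping rule is triggered with probability at most $|G|e^{-T/(3\rho)}\le1/2$.

*Its value.* Assume $Q\le U\le2Q$. Let $\ell^*$ attain the maximum in (3), with linear part $y$. Then $|y(t)|\le|G|\lambda$, and Parseval's identity gives $\mathbb E_t|y(t)|^2\le|G|\lambda^2$. Define

$$S=\{t:|y(t)|>|G|\lambda/\sqrt\rho\},\qquad\text{so that}\qquad\mathbb E_t\,|y(t)|1_S(t)\le\sqrt\rho\,\lambda.$$

Split $\ell^*=\ell^S+\ell^\circ$ into its components on and off $S$. Both are minorants, because the components of $f$ are nonnegative.

For $t\in S$, one of the parameters tried in part 1 lies in $[|y(t)|,2|y(t)|]$. By (3), the quantity maximized there is at least $\ell_t^*(x(t))/2-2\theta|y(t)|$. Off $S$ it is nonnegative. Averaging gives

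$$\ell'(x)\ge\min\{U,\ \ell^S(x)/2-Q/4\}.\tag{6}$$

The linear part of $\ell^\circ$ satisfies the hypotheses of Lemma 5 with $\sigma=2\sqrt\rho\,\lambda$. On the support of the resulting distribution $\mathcal P$, (3) gives $Q_{\lambda_V}(f_V,x|_V)\ge\mathbb E_{t\in V}\ell^\circ_t(x(t))$. By property 2, the right side has mean $\ell^\circ(x)$ under $\mathcal P$. The left side is nonnegative for every $V$. Property 1 therefore shows that, conditionally on any past in which the procedure has not stopped,

$$\mathbb E\,\ell''(x)\ge(c/2)\,2^{-\nu}\,\ell^\circ(x).\tag{7}$$

Now $Q=\ell^*(0)\le\ell^S(x)+\ell^\circ(x)+\lambda\|x\|$. So at least one of $\ell^S(x)\ge3Q/4$, $\ell^\circ(x)\ge Q/8$ and $\lambda\|x\|\ge Q/8$ holds. Both $\ell'(x)$ and $\ell''(x)$ are nonnegative. By (6) and (7), the conditional mean of $(\ell'+\ell'')(x)/3+\lambda\|x\|$ is at least $c2^{-\nu}Q/48$ before stopping, and it is nonnegative afterwards.

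Lemma 6 thus applies with constant $c'=c2^{-\nu}/96$ and $\eta=c'/4$. This completes the induction.

*Cost.* Each level makes $\tilde O(\rho p^{4\gamma+2})$ queries. A query costs $\tilde O(\kappa|G|)$ plus one call on a space $\rho$ times smaller. Let $K_i$ be the cost in dimension $i\nu$, divided by $\kappa p^{i\nu}$. Then

$$K_0=\tilde O(1),\qquad K_i\le\tilde O(p^{4\gamma+2})(\rho+K_{i-1}).$$

It follows that $K_\nu=\tilde O(p^{\nu(4\gamma+3)})=\tilde O\big((p^b)^{(4\gamma+3)/\nu}\big)$. Since $\gamma=O(\log\nu)$, a large constant $\nu$ makes the last exponent at most $\delta$.

*Accuracy.* Put $\eta_0=3^{-1/\delta}$. Lemma 7 gives a $(1-\eta_0/4,W_0)$-oracle with $W_0$ constant. Reduce its failure probability to $\eta_0/4$ and use it to answer the queries in Lemma 6. Since $Q_\lambda(f,x)+\lambda\|x\|\ge Q$, that lemma applies with $c=1-\eta_0/2$ and tolerance $\eta_0/4$. It gives a $(1-\eta_0,2)$-oracle, which is in particular a $(1/2,2)$-oracle.

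Finally, apply Lemma 7 to this oracle with $i=\lceil\ln(1/\eta)/\ln(1/\eta_0)\rceil$, repeating each call so that all succeed with probability at least $1/2$. The value is at least $(1-\eta)Q$, and the slope is at most $3^i\lambda\le3\eta^{-\delta}\lambda$. These steps multiply the cost by $\tilde O(1)$. □

### A.6. Proof of Lemma 4

The function $\Psi(x)=Q_{2\lambda}(f,x)+h(x)$ is convex. It is at least $L$, because $h$ is $\lambda$-Lipschitz. Let $Z=\min_{\|x\|\le R}(\bar\ell+\bar g)(x)$. The ball contains $x^*$, so Lemma 3 and Jensen's inequality give

$$(1-\eta)\Psi(\bar x)-\eta L\le Z\le L.$$

Consequently $\Psi(\bar x)\le(1+4\eta)L$ and $Z\ge(1-2\eta)L$.

Let $z$ attain $Q_{2\lambda}(f,\bar x)$. Then $\Psi(\bar x)\ge F(z)+\lambda\|z-\bar x\|$, and hence $\lambda\|z-\bar x\|\le4\eta L$.

Put $K=\bar\ell(\bar x)+h(\bar x)$. Since $\bar x$ lies in the ball, $K\ge Z$. Since $\bar\ell+h$ is $\lambda'$-Lipschitz, $F\le K+F'$. As $\bar\ell$ has slope at most $2W\lambda$,

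$$K+F'(z)\le f(z)+h(\bar x)+(4W+1)\lambda\|z-\bar x\|=\Psi(\bar x)+(4W-1)\lambda\|z-\bar x\|\le(1+16W\eta)L.$$

Now $F'(z)\ge0$ gives $K\le(1+16W\eta)L$, while $K\ge(1-2\eta)L$ gives $F'(z)\le18W\eta L$. The parameters were chosen so that $18W\eta=\varepsilon$. □

### A.7. Completion of the proof

*Accuracy.* We have $L^*\le Q_{\lambda_0}(f,0)\le(1+\Gamma)L^*$. If $L^*=0$, then (4) returns an exact solution. Otherwise some guess in Algorithm 3.2 lies in $[L^*,2L^*]$. Fix that guess.

Algorithm 3.2 makes polynomially many calls to the oracles of Proposition 1. Repeating each $O(\log2N\mu)$ times makes them all succeed with probability at least $1-1/(2N\mu)$. Assume that they do.

Let $F_1,\dots,F_J$ be the successive problems, with optima $L_1,\dots,L_J$. The $(1/2,2)$-oracle returns a value in $[L_i/2,2L_i]$. The upper bound follows by applying (3) to half its output. Lemma 4 therefore applies at every step and gives

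$$L_i\le2^{1-i}\varepsilon L^*,\qquad F_0\le(1+\varepsilon)L^*+\tfrac32\sum_{1\le i<J}L_i+F_J.$$

By (4), the recorded point has $F_J(x)\le P\sqrt\kappa\,L_J\le\varepsilon L^*$. Hence $F_0(x)\le(1+5\varepsilon)L^*$. The final selection loses a factor at most $1/(1-\varepsilon)$, and $(1+5\varepsilon)/(1-\varepsilon)\le1+7\varepsilon=1+1/\mu$. The output is feasible by construction.

*Cost.* The first update takes $\tilde O(\Gamma^2\eta^{-2-2\delta})\le\tilde O(\chi^2\mu^{2+8\delta})$ rounds. Each later update takes $\tilde O(1)$ rounds. Write

$$\sum_iw_i\sigma_i(\mathbf A)=\sum_i(w_i-w_{i+1})\|\mathbf A\|_{(i)},$$

with a zero appended to the weights. Lemma 1 then supplies $g_s$ in $\tilde O(n_wN)$ operations. In the later updates, $g_s$ comes from an FFT. An oracle call costs $\tilde O(N^{1+\delta})$.

The total is $\tilde O(n_w\chi^2N^{1+\delta}\mu^{2+8\delta})$. Running the construction with $\min(\delta,1)/8$ in place of $\delta$ absorbs the logarithms and gives the stated bound. The recursion has constant depth, and each level stores only its loss, running sums and best output. The memory is therefore $\tilde O(N)$.

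*Convergence.* For $\mu^k=2^k$ the failure probabilities are summable. By the Borel–Cantelli lemma, almost surely all but finitely many runs succeed. The objective (2) is continuous and is at least $w_1\max_j|a_j|$. So the outputs are bounded and all their accumulation points are solutions, which means that their distance to the solution set tends to zero. The operation bounds of the successive runs form a geometric series. □
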